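\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof. }}{\hfill{\bf Q.E.D.}\par\medskip}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Global Minimization Without a Lipschitz Constant:\\ A Divided Difference Criterion for Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines which convex classes of continuous functions can be globally minimized to a given relative accuracy with a number of evaluations that is bounded uniformly over all compact feasible sets. The members of the class need not be convex functions. Such minimization is possible exactly when, for some $n$, any $n+1$ points carry a generalized divided difference that is nonnegative on the whole class. For the least such $n$ and accuracy $\eps<1/2$, the required number of exact evaluations lies between $n-1$ and a polynomial in $n$ and $\ln(1/\eps)$. Neither a Lipschitz constant nor the dimension enters the bound. For a convex class of univariate functions with at most $k$ local minima each, $O(k^2\ln(1/\eps))$ evaluations suffice, and for every $k\ge2$ some such class requires this order. Only evaluations are counted, and the algorithms depend on the class.
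\end{abstract}

\section{Introduction}
\label{intro}

A global optimization algorithm sees finitely many values of the target function and has to draw a conclusion about all the others. It therefore needs some global information \cite{SB}. A basic question is which information is enough for a fast algorithm with a guaranteed answer.

The usual choice is a numerical bound. The method of Piyavskii and Shubert \cite{Piyavskii}, \cite{Shubert} uses a Lipschitz constant. Such a constant is seldom available, and later methods estimate it during the search \cite{LS} or bound the second derivative from the data within a special cone of functions \cite{CDHT}. Even a known Lipschitz constant leaves a worst-case cost of order $1/\eps$ on an interval. More generally, on a convex and symmetric class adaptive search has essentially no worst-case advantage over a fixed grid \cite{Wasilkowski}. For convex classes without symmetry, the gain from adaption in linear problems such as uniform recovery is studied in \cite{KNU}.

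Another choice is a restriction on shape. Fibonacci search \cite{Kiefer} locates the extremum of a strictly unimodal function at a geometric rate, but it does not cover functions with several local minima. The Leap Gradient Algorithm of Nikitin \cite{Nikitin} leaves a local minimum by minimizing a divided difference of the target, recursively and without a Lipschitz constant. Theorem 2 of \cite{Nikitin} shows that the recursion has depth at most $n-1$ if $f^{(n)}\ge0$, that is, if the divided differences of $f$ on any $n+1$ points are nonnegative. The descent between leaps uses a fixed step, and no logarithmic bound on the cost is given.

This paper shows that a sign condition of that kind is both necessary and sufficient. The \emph{order} of a class $F$ is the least $n$ such that any $n+1$ points carry weights, not all zero and with zero sum, for which the weighted sum of values is nonnegative for every $f\in F$. Let $N(F,\eps)$ be the number of exact evaluations that a deterministic algorithm needs to minimize the members of $F$ to relative accuracy $\eps$, in the worst case over compact feasible sets. The main result (Theorem \ref{main}) states that for every convex class of continuous functions on a metric space and every $0<\eps<1/2$,
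$$
n-1\;\le\;N(F,\eps)\;\le\;C\,n^6L^3\ln(2nL),\qquad L=\ln(2/\eps),
$$
where $C$ is an absolute constant. Thus there are only two kinds of convex classes. Either no number of evaluations guarantees even accuracy $0.49$ on all feasible sets, or the cost is polynomial in the number of correct digits. For a convex class the order equals the Vapnik--Chervonenkis (VC) dimension of its sublevel sets.

For univariate functions the cost can be bounded sharply in terms of local minima. If no nonnegative combination of $k+1$ members of a class of continuous functions has more than $k$ local minima, then $N(F,\eps)\le200k^2\log_2(2/\eps)$ (Theorem \ref{vba}). This covers every convex class whose members have at most $k$ local minima. For each $k\ge2$ the order $k^2\ln(1/\eps)$ is required by a convex class of smooth functions, even if derivatives and randomization are allowed (Theorem \ref{hard}).

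All bounds count evaluations only. The work of choosing the evaluation points depends on how the class is described and is not estimated. The exponents in the general upper bound are not claimed to be optimal.

Several known ideas are used. The lower bound $n-1$ is the usual argument with Bernstein widths (see \cite{KNU}). The sampling in Section \ref{finite} follows the inference dimension method of Kane, Lovett, Moran and Zhang \cite{KLMZ} and its derandomization in \cite{KLM}. Section \ref{compact} selects pivots as in the proof of Ramsey's theorem \cite{ER}, and combines duality with $\eps$-nets as Alon and Kleitman did \cite{AK}. The main new step is Theorem \ref{packing}, which makes the cost independent of the feasible set.

The material is arranged in the following way.

Section \ref{order} defines the order of a class and proves that it must be finite.

Section \ref{finite} describes the Band Elimination Algorithm (BEA) for finite sets.

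Section \ref{compact} reduces a compact set to a finite one and proves the main result.

Section \ref{univariate} describes the Valley Bisection Algorithm (VBA) for univariate functions.

Section \ref{lower} shows that the cost of VBA has the best possible order.

\section{Divided differences and the order of a class}
\label{order}

Let $X$ be a metric space, for instance an interval or $\mathbb{R}^d$, and let $F$ be a nonempty class of continuous real functions on $X$. For a nonempty compact set $A\subset X$ and an unknown $f\in F$ the problem is
$$
f(x)\quad\to\quad\min_{x\in A}.
$$
Write $\osc_Af=\max_Af-\min_Af$. As in \cite{NY}, accuracy is relative: a point $x\in A$ is an \emph{$\eps$-solution} if
$$
f(x)-\min_Af\;\le\;\eps\cdot\osc_Af .
$$
An algorithm may depend on $F$, $A$ and $\eps$. It learns about $f$ only from exact values at points that it chooses one after another. Let $N(F,\eps)$ be the least $N$ such that, for every $A$, some deterministic algorithm finds an $\eps$-solution for every $f\in F$ with at most $N$ evaluations. Put $N(F,\eps)=\infty$ if there is no such $N$. The algorithms below evaluate $f$ only in $A$, while the lower bounds allow evaluations anywhere in $X$.

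Throughout, $0<\eps<1/2$ and $L=\ln(2/\eps)$. The letter $C$ denotes absolute constants.

Distinct points $x_0,\dots,x_n$ \emph{carry a signed difference} of $F$ if there are real numbers $\lambda_0,\dots,\lambda_n$, not all zero, such that
\begin{equation}
\label{diff}
\sum_{j=0}^n\lambda_j=0\qquad\mbox{and}\qquad\sum_{j=0}^n\lambda_jf(x_j)\ge0\quad\mbox{for all }f\in F.
\end{equation}
The \emph{order} of $F$ is the least $n\ge1$ such that any $n+1$ distinct points carry a signed difference, or $\infty$ if there is no such $n$. No relation is assumed between the weights for different sets of points. The inequalities (\ref{diff}) remain true on
$$
F^+=\{\alpha f+\beta:\;f\in F,\;\alpha\ge0,\;\beta\in\mathbb{R}\}.
$$

\begin{example}
The functions with $f^{(n)}\ge0$ on an interval form a class of order at most $n$, with the classical weights $\lambda_j=\prod_{i\ne j}(x_j-x_i)^{-1}$. A linear space of dimension $d$ has order at most $d+1$. The class of all real analytic functions on an interval has infinite order. So does the class of convex functions on a disc, since they take arbitrary values at finitely many points of the boundary circle. This does not conflict with convex programming, because $N(F,\eps)$ also covers nonconvex feasible sets.
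\end{example}

A family of sets \emph{shatters} a finite set $A$ if every subset of $A$ is the intersection of $A$ with a member of the family. Its \emph{VC dimension} is the supremum of the sizes of the shattered sets. The sublevel sets of $F$ are the sets $\{x:f(x)\le t\}$ with $f\in F$ and $t\in\mathbb{R}$.

\begin{theorem}
\label{necessary}
Let $F$ have order $n\le\infty$. Then the sublevel sets of $F$ have VC dimension at most $n$. If $F$ is convex, then this dimension equals $n$ and $N(F,\eps)\ge n-1$.
\end{theorem}

\begin{proof}
Let $n$ be finite and suppose that $x_0,\dots,x_n$ are shattered. Take weights as in (\ref{diff}), and choose $f$ and $t$ so that $f(x_j)\le t$ exactly when $\lambda_j>0$. Some weight is negative, so $\sum\lambda_j(f(x_j)-t)<0$. This contradicts (\ref{diff}).

Now let $F$ be convex. The case $n=1$ is trivial. Fix an integer $p$ with $2\le p\le n$ and a set $A$ of $p$ points that carries no signed difference. Let $D$ be the image of $F$ in the $(p-1)$-dimensional space of functions on $A$ modulo constants. The set $D$ is convex, and no nonzero linear functional is nonnegative on it. By the separation theorem, the origin is an interior point of $D$. In particular $A$ is shattered, which proves the equality.

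Choose $f_1,\dots,f_p\in F$ whose images are the vertices of a simplex with the origin in its interior. Some convex combination $f$ of them, with positive coefficients, is constant on $A$. Suppose that an algorithm run on $f$ makes at most $p-2$ evaluations and returns $x\in A$. There is a nonzero vector $u$ with $\sum u_i=0$ such that $h=\sum u_if_i$ vanishes at all the evaluation points. The vertices are affinely independent, so $h$ is not constant on $A$. For small $\tau>0$ both functions $f\pm\tau h$ belong to $F$, and the algorithm returns $x$ for both. The two relative errors are
$$
\frac{h(x)-\min_Ah}{\osc_Ah}\qquad\mbox{and}\qquad\frac{\max_Ah-h(x)}{\osc_Ah}.
$$
Their sum is $1$, so one of them exceeds $\eps$. Hence $N(F,\eps)\ge p-1$.
\end{proof}

\section{BEA: elimination on a finite set}
\label{finite}

In this section $F$ has finite order $n$ and need not be convex. A set $Z$ of $n$ points \emph{controls} a point $x$ if
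\begin{equation}
\label{control}
g(x)\;\ge\;\max_Zg-n\cdot\osc_Zg\qquad\mbox{for all }g\in F^+.
\end{equation}
This inequality takes the place of the Lipschitz lower bound.

Among any $n+1$ distinct points, one is controlled by the others. Indeed, scale the weights in (\ref{diff}) so that the positive ones add up to $1$. The largest weight $\lambda$ is at least $1/n$. Let $x$ be its point and let $Z$ consist of the other points. Then
$$
\lambda g(x)\;\ge\;\min_Zg-(1-\lambda)\max_Zg\;=\;\lambda\max_Zg-\osc_Zg,
$$
which gives (\ref{control}).

Consider a finite list of points whose entries are colored. The list \emph{covers} $x$ if $x$ occurs in it, or if $x$ is controlled by $n$ distinct entries of one color.

\begin{theorem}
\label{list}
Let $B\subset X$ be finite and nonempty, and let $q\ge1$ be an integer. There is a list of $t=4nq\lceil100\ln(2q)\rceil$ points of $B$ that covers at least half of $B$ under every coloring with $q$ colors.
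\end{theorem}

\begin{proof}
Put $p=4nq$. In a colored list of length $p+1$, at most $nq$ entries are not covered by the other $p$ entries. For such entries are distinct points, and if $n+1$ of them had one color, then one of these would be controlled by the others.

Take any colored list of length $t$. Choose at random a set $I$ of $p$ positions and one further position. By symmetry, the further entry is covered by the entries in $I$ with probability at least $1-nq/(p+1)\ge3/4$. Hence for some $I$ the entries in $I$ cover at least three quarters of the other $t-p$ entries.

Now draw the $t$ entries independently and uniformly from $B$. Fix $I$ and a coloring of $I$. Call this pair misleading if the entries in $I$ cover less than half of $B$ but at least three quarters of the other entries. Condition on the entries in $I$. Hoeffding's inequality shows that the pair is misleading with probability at most $e^{-(t-p)/8}$. With $w=t/p$, the number of pairs is at most $\binom tpq^p\le(ewq)^p$. Since $w\ge70$ and $\ln q\le w/100$, we have $\ln(ewq)<(w-1)/8$. So some list has no misleading pair. By the preceding paragraph it has the required property.
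\end{proof}

Let $S\subset X$ be a finite nonempty feasible set.

\paragraph{Band Elimination Algorithm (BEA).}
\begin{itemize}
\item[\bf STEP 0.] Set $B=S$ and $q=\lfloor2nL\rfloor+1$.
\item[\bf STEP 1.] Evaluate $f$ on the list $T$ that Theorem \ref{list} gives for $B$. Put
$$
\omega=\osc_Tf,\qquad u=f-\min_Tf+\eps\omega .
$$
If $\omega=0$, give all entries one color. Otherwise give the entry $z$ the color
$$
\left\lfloor\frac{\ln\big(u(z)/(\eps\omega)\big)}{\ln(1+1/n)}\right\rfloor .
$$
\item[\bf STEP 2.] Remove from $B$ all points covered by $T$. If $B$ is empty, {\bf STOP} and return the best point evaluated so far. Otherwise go to {\bf STEP 1}.
\end{itemize}

\begin{theorem}
\label{bea}
For every $f\in F$, BEA returns an $\eps$-solution on $S$ after at most
$$
C\,n^2L\ln(2nL)\,(1+\log_2|S|)
$$
evaluations.
\end{theorem}

\begin{proof}
If $\omega>0$, then $1\le u/(\eps\omega)\le2/\eps$ on $T$. Since $\ln(1+1/n)\ge1/(2n)$, at most $q$ colors occur. Each pass therefore removes at least half of $B$, and the count follows from Theorem \ref{list}.

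Let $x$ be controlled by a set $Z$ of one color. Then $0\le\max_Zu\le(1+1/n)\min_Zu$, and (\ref{control}) gives
$$
u(x)\;\ge\;n\min_Zu-(n-1)\max_Zu\;\ge\;\frac1n\min_Zu\;\ge\;0 .
$$
Also $u\ge0$ on $T$. So every removed point satisfies $f(x)\ge\min_Tf-\eps\osc_Sf$, where $T$ is the list of the pass that removed it. Every point of $S$ is eventually removed, including a minimizer.
\end{proof}

\section{Global minimum on a compact set}
\label{compact}

The cost of BEA grows with $|S|$, and no common modulus of continuity is available to choose a grid. The signed differences themselves supply one. The reason is that a class of finite order cannot contain many functions each of which is far from optimal at the minimizers of all the others.

\begin{theorem}
\label{packing}
Let $F$ have finite order $n$. Suppose that $x_1,\dots,x_P\in X$ and $g_1,\dots,g_P\in F^+$ satisfy
$$
g_i(x_i)=0,\qquad\eps\le g_i(x_j)\le1\quad\mbox{for }i\ne j.
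$$
Then $P\le\exp(Cn^4L^2)$.
\end{theorem}

\begin{proof}
The points are necessarily distinct. Put
$$
m=n+1,\quad\delta=\frac1{8m^2},\quad\sigma=\Big(\frac\eps3\Big)^m,\quad Q=\Big\lceil\frac1{\delta\eps\sigma}\Big\rceil,\quad t=m\Big(\Big\lfloor\frac{\ln(1/\eps)}\delta\Big\rfloor+1\Big).
$$
Then $t\le Cn^3L$ and $\ln(4Q^2)\le CnL$. It suffices to derive a contradiction from $P\ge(4Q^2)^t$.

\emph{Selection of pivots.} Let $J$ be a set of at least two indices. By averaging over pairs, some $i\in J$ satisfies
$$
g_i(x_j)\le g_j(x_i)
$$
for at least $(|J|-1)/2\ge|J|/4$ other indices $j\in J$. Call $i$ the pivot. For these $j$, round both sides up to multiples of $1/Q$. Some pair $(a_i,c_i)$ of rounded values occurs at least $|J|/(4Q^2)$ times. Replace $J$ by the set of those $j$ for which it occurs.

Starting from all $P$ indices, this can be done $t$ times. Every pivot satisfies $\eps\le a_i\le c_i\le1$. By the choice of $t$, there are $m$ pivots whose numbers $\ln c_i$ lie in one interval of length $\delta$. Renumber them $1,\dots,m$ in the order of selection, and let $c$ be the largest of their $c_i$. Then $|c_i-c|\le\delta c$, and
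\begin{equation}
\label{shape}
|g_i(x_j)-c_j|\le\frac1Q\quad(j<i),\qquad\quad|g_i(x_j)-a_i|\le\frac1Q\quad(j>i).
\end{equation}

\emph{A recursion for the weights.} The points $x_1,\dots,x_m$ carry a signed difference with weights $\lambda_1,\dots,\lambda_m$. Let $\Lambda_i=\lambda_1+\dots+\lambda_i$, so that $\Lambda_0=\Lambda_m=0$. Scale the weights so that $\max_i|\Lambda_i|=1$, and put
$$
M_i=\max(\sigma,|\Lambda_1|,\dots,|\Lambda_i|).
$$
Thus $M_0=\sigma$, $M_m=1$ and $|\lambda_j|\le2M_j\le2$. From (\ref{diff}) and (\ref{shape}),
\begin{align*}
0\;\le\;\sum_j\lambda_jg_i(x_j)&\;\le\;\sum_{j<i}c_j\lambda_j-a_i\Lambda_i+\frac{2m}Q\\
&\;\le\;c\Lambda_{i-1}+2m\delta cM_{i-1}-a_i\Lambda_i+\frac{2m}Q .
\end{align*}
We have $1/Q\le\delta\eps\sigma\le\delta cM_{i-1}$ and $4m\delta=1/(2m)$. Therefore, for $1\le i\le m$,
\begin{equation}
\label{recursion}
\Lambda_i\;\le\;\frac c{a_i}\Big(\Lambda_{i-1}+\frac{M_{i-1}}{2m}\Big),\qquad\mbox{where }\;1\le\frac c{a_i}\le\frac1\eps .
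\end{equation}

\emph{The contradiction.} Let $r_i=\Lambda_i/M_i\in[-1,1]$. Suppose that $r_{i-1}\le-1/(2m)$. The bracket in (\ref{recursion}) is then nonpositive, and $c/a_i\ge1$ gives
$$
\Lambda_i\;\le\;\Big(r_{i-1}+\frac1{2m}\Big)M_{i-1}\;\le\;0.
$$
Either $M_i=M_{i-1}$, or $M_i=-\Lambda_i$ and $r_i=-1$. In both cases $r_i\le r_{i-1}+1/(2m)$.

Consequently, if $r_i=-1$ for some $i$, then $r_m\le-1/2$. This is impossible because $\Lambda_m=0$. So whenever $M_i>M_{i-1}$ we have $M_i=\Lambda_i$, and (\ref{recursion}) gives $M_i\le(2/\eps)M_{i-1}$. It follows that
$$
1=M_m\le(2/\eps)^m\sigma=(2/3)^m,
$$
which is false.
\end{proof}

The next proof uses the following theorem of Haussler and Welzl \cite{HW}. Let a family of subsets of a finite probability space have VC dimension at most $n$, and let $0<\theta\le1$. Then some set of at most $C(n/\theta)\ln(2n/\theta)$ points meets every member of measure at least $\theta$.

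\begin{theorem}
\label{grid}
Let $F$ have finite order $n$. Every nonempty compact $A\subset X$ has a subset $S$ with $|S|\le\exp(Cn^4L^2)$ that contains an $\eps$-solution on $A$ for every $f\in F$.
\end{theorem}

\begin{proof}
Functions that are constant on $A$ need no attention. Let $G$ consist of the functions $(f-\min_Af)/\osc_Af$ for the other $f\in F$. For $g\in G$ fix a point $x_g\in A$ with $g(x_g)=0$, and put
$$
E_g=\{x\in A:\;g(x)\le\eps\}.
$$
Let $\nu$ be the least integer that exceeds the bound of Theorem \ref{packing}, and let $\theta=\nu^{-2}$.

Take a finite nonempty $G'\subset G$ and let $A'=\{x_g:g\in G'\}$. Let $\pi$ be any probability measure on $G'$, and draw $g_1,\dots,g_\nu$ independently from $\pi$. By Theorem \ref{packing}, there are always $i\ne j$ with $x_{g_j}\in E_{g_i}$. The event $x_{g_2}\in E_{g_1}$ thus has probability at least $\theta$. Hence some $x\in A'$ satisfies $\pi\{g:x\in E_g\}\ge\theta$.

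By the minimax theorem for finite games, some probability measure on $A'$ gives measure at least $\theta$ to every $E_g\cap A'$ with $g\in G'$. These sets have VC dimension at most $n$ by Theorem \ref{necessary}. By the theorem of Haussler and Welzl, $s$ points of $A'$ meet all of them, where $s\le\exp(Cn^4L^2)$ does not depend on $G'$.

For each $g\in G$, the $s$-tuples with at least one coordinate in $E_g$ form a closed subset of the compact space $A^s$. We have shown that any finitely many of these subsets have a common point. So all of them have one, and its coordinates form $S$.
\end{proof}

\begin{theorem}
\label{main}
Let $F$ be a class of continuous functions on a metric space, of order $n$, and let $0<\eps<1/2$. If $n$ is finite, then
$$
N(F,\eps)\;\le\;C\,n^6L^3\ln(2nL),\qquad L=\ln(2/\eps).
$$
If $F$ is convex, then $N(F,\eps)\ge n-1$, and the following statements are equivalent.
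\begin{itemize}
\item[(i)] $N(F,\eps)$ is finite for some $\eps<1/2$.
\item[(ii)] $F$ has finite order.
\item[(iii)] The sublevel sets of $F$ have finite VC dimension.
\item[(iv)] $N(F,\eps)$ is bounded by a polynomial in $\ln(1/\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the set $S\subset A$ of Theorem \ref{grid} for accuracy $\eps/2$, and run BEA on $S$ with accuracy $\eps/2$. Since $\osc_Sf\le\osc_Af$, the output is an $\eps$-solution on $A$. Theorem \ref{bea} gives the upper bound. So (ii) implies (iv), which implies (i). The remaining assertions follow from Theorem \ref{necessary}.
\end{proof}

\section{VBA: univariate functions with few local minima}
\label{univariate}

Let $X=[a,b]$. A function $g$ has \emph{more than $k$ local minima} if there are points
$$
x_0<y_1<x_1<\dots<y_k<x_k\qquad\mbox{with}\qquad g(y_i)>\max\big(g(x_{i-1}),g(x_i)\big)
$$
for all $i$. Otherwise it has \emph{at most $k$ local minima}. A flat bottom is thus counted once. In this section $k\ge1$, and $F$ satisfies the following condition.
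\begin{itemize}
\item[$(\mathrm H_k)$] Every linear combination of $k+1$ members of $F$, not necessarily distinct, with nonnegative coefficients has at most $k$ local minima.
\end{itemize}
In particular, each $g\in F^+$ has at most $k$ local minima. A convex class satisfies $(\mathrm H_k)$ as soon as its members have this property.

Let $g\in F^+$ and $z_0\le z_1\le\dots\le z_p$. For each level $t$, the truth value of $g(z_i)\le t$ changes at most $2k$ times along the list. Otherwise $k+1$ points with $g\le t$ would be separated by points with $g>t$. Integration over $t$ gives
\begin{equation}
\label{variation}
\sum_i|g(z_i)-g(z_{i-1})|\;\le\;2k\cdot\osc_{\{z_0,\dots,z_p\}}g .
\end{equation}

The \emph{depth} of $g$ on a triple $y<x<z$ is the distance from $g(x)$ to the interval with ends $g(y)$ and $g(z)$. A triple of positive depth is a \emph{valley} if $g(x)$ is below that interval, and a \emph{peak} otherwise. Triples are \emph{non-overlapping} if their intervals $(y,z)$ are disjoint. A function with $k+1$ non-overlapping valleys has more than $k$ local minima: between two neighboring middle points take the higher of the two outer points. The same holds for $k+1$ non-overlapping peaks, where one takes the lower.

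For $G\subset F^+$ and a closed set $E\subset[a,b]$, let $V_G(E)$ be the supremum of the sums $d_1+\dots+d_p$, where $d_i$ is the depth of some $g_i\in G$ on a triple $T_i\subset E$ and the triples are non-overlapping. A different function may be used on each triple, and the empty sum is $0$. On an interval $I$, every $g\in G$ stays within $V_G(I)$ of the range between its two end values. So $V_G(I)$ can replace the product of a Lipschitz constant and the length of $I$.

\begin{theorem}
\label{valleys}
Let $F$ satisfy $(\mathrm H_k)$ and let $G\subset F^+$.
\begin{itemize}
\item[(a)] If $\osc_Eg\le R$ for all $g\in G$, then $V_G(E)\le16k^2R$.
\item[(b)] If $I$ is a closed interval and $V_G(I)\le p\theta$, where $\theta>0$ and $p\ge1$ is an integer, then $I$ can be cut into at most $p$ intervals with $V_G\le\theta$ on each.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We may assume $R>0$. Let $T_i\subset E$ be non-overlapping valleys of functions $g_i\in G$, with depths $0<d_i\le R$. For $T_i=(y,x,z)$ put
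$$
v_{ji}=|g_j(x)-g_j(y)|+|g_j(z)-g_j(x)| .
$$
By (\ref{variation}), $\sum_iv_{ji}\le M$ for every $j$, where $M=2kR$.

Select each index $i$ independently with probability $\pi_i=d_i/(2M)$. Call a selected index $i$ spoiled if the sum of $v_{ji}$ over the other selected $j$ is at least $d_i$. By Markov's inequality, the expected number of spoiled indices is at most
$$
\sum_i\frac{\pi_i}{d_i}\sum_{j\ne i}\pi_jv_{ji}\;\le\;\frac1{2M}\sum_j\pi_jM\;=\;\frac12\sum_j\pi_j .
$$
So in some outcome at least $\sum d_i/(4M)$ indices are selected and not spoiled. If there were $k+1$ of them, then the sum of their $k+1$ functions would have a valley on each of their triples, contrary to $(\mathrm H_k)$. Hence $\sum d_i\le4kM=8k^2R$. The same argument applies to peaks, and the two bounds add up to (a).

(b) The function $V_G$ is monotone, and it is superadditive on intervals with disjoint interiors. Its value on an interval is the supremum of its values on closed subintervals of the interior. Indeed, by continuity of the $g_i$, the outermost points of finitely many triples can be moved inward with an arbitrarily small change of the depths.

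Let $I=[\alpha,\beta]$ and $\gamma=\sup\{t\in I:V_G([\alpha,t])\le\theta\}$. Then $V_G([\alpha,\gamma])\le\theta$. If $\gamma=\beta$, as happens for $p=1$, we are done. Otherwise superadditivity gives $V_G([t,\beta])\le(p-1)\theta$ for all $t>\gamma$. Hence $V_G([\gamma,\beta])\le(p-1)\theta$, and induction on $p$ completes the proof.
\end{proof}

Write $G_R=\{g\in F^+:\osc_{[a,b]}g\le R\}$. The cuts in the following algorithm exist by Theorem \ref{valleys}.

\paragraph{Valley Bisection Algorithm (VBA).}
\begin{itemize}
\item[\bf STEP 0.] Cut $[a,b]$ into at most $64k^2$ cells with $V_{G_1}\le1/4$, and evaluate $f$ at their ends. Let $w$ be the difference between the largest and the smallest of these values. If $w=0$, {\bf STOP} and return $a$. Otherwise set $G=G_{2w}$ and $r=w/2$.
\item[\bf STEP 1.] Let $U$ be the smallest value found so far. If $r\le\eps w$, {\bf STOP} and return its point. Otherwise discard the cells for which both end values exceed $U+r$.
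\item[\bf STEP 2.] Let $E$ be the union of the cells for which both end values are at most $U+r$. If $E$ is nonempty, remove from $G$ the functions with $\osc_Eg>3r$.
\item[\bf STEP 3.] Cut each cell with $V_G>r/2$ into two cells with $V_G\le r/2$, and evaluate $f$ at the new ends. Replace $r$ by $r/2$ and go to {\bf STEP 1}.
\end{itemize}

\begin{theorem}
\label{vba}
Let $F$ be a class of continuous functions on $[a,b]$ that satisfies $(\mathrm H_k)$. For every $f\in F$, VBA returns an $\eps$-solution on $[a,b]$ after at most $100k^2\log_2(2/\eps)$ evaluations. Moreover,
$$
N(F,\eps)\;\le\;200\,k^2\log_2(2/\eps).
$$
\end{theorem}

\begin{proof}
Let $f^*=\min f$ and $\omega=\osc_{[a,b]}f$. The case $\omega=0$ is clear. Otherwise $f/\omega\in G_1$, so the values found in {\bf STEP 0} come within $\omega/4$ of both the minimum and the maximum. Thus $\omega/2\le w\le\omega$.

Three facts hold whenever {\bf STEP 1} begins: $f\in G$, every cell has $V_G\le r$, and some cell contains a global minimizer. They hold the first time because $G_{2w}=2wG_1$. Suppose that they hold at the start of a pass. The cell with the minimizer has an end value at most $f^*+r$. Hence
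$$
f^*\le U\le f^*+r,
$$
and that cell is not discarded. On $E$ we have $U-r\le f\le U+2r$, so $f$ stays in $G$. {\bf STEP 3} restores the bound on $V_G$. The three facts therefore persist. When VBA stops, $U-f^*\le r\le\eps\omega$.

Now count the cuts in one pass. After {\bf STEP 2}, Theorem \ref{valleys}(a) shows that the values of $V_G$ on the cells forming $E$ add up to at most $48k^2r$. So at most $96k^2$ of these cells are cut. Every other remaining cell has exactly one end value at most $U+r$. There are at most $2k$ such cells, by the remark preceding (\ref{variation}). A pass thus costs at most $98k^2$ evaluations, and {\bf STEP 3} is executed at most $\log_2(1/\eps)$ times. With the $64k^2+1$ initial evaluations this gives the first bound.

Finally let $A\subset[a,b]$ be compact, with more than one point. Replace each function by the continuous function on $[\min A,\max A]$ that agrees with it on $A$ and is linear on the gaps of $A$. This operation is linear and does not increase the number of local minima. To see this, take an alternating pattern of the new function, and move each $x_i$ lying in a gap to an end of smaller value and each $y_i$ to an end of larger value. The result is an alternating pattern in $A$. So the new class satisfies $(\mathrm H_k)$, and VBA applies to it. One value of the new function costs at most two values of $f$ on $A$. If the output lies in a gap, it is replaced by the better end of that gap.
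\end{proof}

\begin{example}
Fix signs $s_1,s_2,\ldots\in\{-1,1\}$ with at most $r$ changes. Let $F$ consist of the polynomials $\sum p_jx^j$ on $[0,1]$, of arbitrary degree, with $s_jp_j\ge0$ for all $j\ge1$. This class is convex. By Descartes' rule, $f'$ changes sign at most $r$ times on $(0,1)$, whereas more than $k$ local minima require $2k-1$ changes. So $(\mathrm H_k)$ holds with $k=\lceil r/2\rceil+1$. Hence $O((r+1)^2L)$ evaluations suffice, whatever the degree and the size of the coefficients.
\end{example}

\begin{example}
The number $k+1$ in $(\mathrm H_k)$ cannot be lowered to $k$. Let $F=\{-h_1,-h_2,\dots\}$, where the $h_i$ are tent functions of height $1$ with disjoint supports. Every nonnegative combination of $k$ members has at most $k$ local minima. Yet $N(F,\eps)=\infty$, because finitely many zero values leave infinitely many tents possible.
\end{example}

\section{Optimality of VBA}
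\label{lower}

One might expect $k$ local minima to cost $k$ local searches, that is, $O(kL)$ evaluations. The second factor $k$ is nevertheless needed.

\begin{theorem}
\label{hard}
For every $k\ge2$ there is a convex class of infinitely differentiable functions on an interval, each with at most $k$ local minima, with the following property. For every $\eps\le1/16$, a randomized algorithm that finds an $\eps$-solution on the interval with probability at least $2/3$ for each member needs, in the worst case, at least
$$
\frac{k^2}{144}\log_2\frac1\eps-1
$$
evaluations. This holds even if each evaluation also returns all derivatives.
\end{theorem}

\begin{proof}
Put $s=\lceil k/2\rceil$, $m=\lfloor k/2\rfloor+1$ and $\rho=1-3/(2m)$. Then $s+m=k+1$ and $sm\ge k^2/4$. Since $\rho^m$ increases with $m\ge2$, we have $\rho^m\ge1/16$.

On $[0,2s-1]$ take the nodes $t_{lj}=2l+j/(j+1)$ for $0\le l<s$ and $j\ge0$, together with the points $2l+1$. Define
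$$
f_0(t_{lj})=\rho^j,\qquad f_0(2l+1)=0 .
$$
For odd $j$, let $f_{lj}$ have the same values at the nodes, except that $f_{lj}(t_{lj})=-\rho^j/2$. Between consecutive nodes interpolate with an affine copy of one fixed smooth increasing map of $[0,1]$ onto itself, all of whose derivatives vanish at the ends. The values decay geometrically in $j$ and the distances between nodes only polynomially, so the functions are smooth also at the points $2l+1$. Let $F$ be the convex hull of $f_0$ and all $f_{lj}$.

Consider a convex combination in which $f_{lj}$ has weight $w_{lj}$. For odd $j$ its value at $t_{lj}$ is $\rho^j(1-3w_{lj}/2)$. This is less than the next value $\rho^{j+1}$ only if $w_{lj}>1/m$, which happens at most $m-1$ times. The combination also increases on the $s-1$ intervals $[2l+1,2l+2]$, and it is nonincreasing elsewhere. It thus has at most $k-1$ intervals of increase, and so at most $k$ local minima.

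Outside $B_{lj}=(t_{l,j-1},t_{l,j+1})$, the function $f_{lj}$ agrees with $f_0\ge0$, together with all derivatives. Its minimum is $-\rho^j/2$ and its oscillation is at most $3/2$. So if $\rho^j\ge4\eps$, all its $\eps$-solutions lie in $B_{lj}$. This is the case for every odd $j$ up to
$$
Y=\frac m4\log_2\frac1{4\eps}\;\ge\;\frac m8\log_2\frac1\eps\;\ge\;1 .
$$
There are at least $Y/3$ such $j$. We obtain $P\ge sY/3\ge(k^2/96)\log_2(1/\eps)$ disjoint intervals $B_{lj}$.

Let an algorithm use at most $N$ evaluations. Fix its random choices and run it on $f_0$. The evaluation points and the output meet at most $N+1$ of the $P$ intervals. For each of the others, the run on $f_{lj}$ is the same and fails. Averaging over the random choices and the $P$ functions gives $N+1\ge2P/3$.
\end{proof}

The sublevel sets of this class cannot cut the alternating subset of size $k+1$ out of $2k+1$ points. By Theorem \ref{necessary}, its order is at most $2k$. Hence no bound that holds for all classes of order at most $n$ can grow more slowly than $n^2L$. Whether that growth is attained for all such classes remains open.

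\end{document}
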